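# A quadratic sampling barrier for modulating function observers coupled with an output predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples the moving horizon $T$ of a modulating function observer must contain when the observer is coupled with an output predictor. Sampling is irregular, with no prescribed minimal gap. First, we show that quadratically many samples in the order $n$ suffice for single-output linear time-variant plants with a bounded companion form and Lipschitz output injection, provided the horizon is short. Then, we prove a converse for linear time-invariant plants with a large number $n$ of modes that are slow compared with $n/T$. For every fixed kernel, some sampling sequence with gaps at most $14T/n^2$ turns one measurement error into exponential divergence. For a long chain of $n$ integrators, the least number of samples per horizon thus lies between $n^2/14$ and $(4/\pi^2+o(1))n^2$, although $n$ samples determine the state. Under Poisson sampling of this chain the constant is sharp: the least rate above which one kernel gives mean-square convergence is $(1+o(1))n^2/T$. Finally, we show that the existing stability criterion requires at least $n^2(n^2-4)/16$ samples for the same chain.

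## 1 Introduction

Modulating function (MF) observers reconstruct the state exactly from a finite window of a continuous output signal [1]. If only samples are available, the missing signal can be supplied by the inter-sample predictor of Karafyllis and Kravaris [2], later generalized in [3]. Mazenc, Malisoff and Niculescu [4] combined this predictor with an exact observer based on point delays. Noack, N'Doye, Reger and Laleg-Kirati [5] combined it with an MF observer of horizon $T$.

The main result of [5] guarantees exponential convergence if all sampling gaps are at most $\overline T$ and $\overline T\lambda(\varphi)<1$, where $\lambda(\varphi)$ is a gain of the kernel $\varphi$. The authors propose to enlarge $\overline T$ by shaping the kernel. In one of their examples, instability appears only at about ten times the certified period. The conditions in [2–5] are sufficient only, so they leave open how far a better kernel or a better analysis can go. We answer this question in terms of the number $T/\overline T$ of samples per horizon.

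Quadratic sample counts are known in open-loop problems. Well-conditioned recovery of a polynomial of degree $n$ from equispaced data needs on the order of $n^2$ points [6,7]. Baranowski [8] showed that up to $n^2$ freely placed samples are needed to attain the minimax reconstruction error of a linear time-variant (LTV) system. Those results concern noise amplification. Our lower bound concerns stability, and it holds even if arbitrarily large noise gains and transients are accepted. It also differs from the mean-square limitations in [9,10], which are caused by unstable poles and vanish for integrators.

The contributions are as follows.

1. For every $n\ge2$, any $T/\overline T>\frac4\pi(n-1)^2$ is achievable on short horizons for plants with a bounded companion form and Lipschitz output injection. Asymptotically, $\frac4{\pi^2}n^2$ samples suffice, and $n^2$ on average under Poisson sampling (Theorem 1).
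2. For large $n$ and linear time-invariant (LTI) plants with $n$ slow modes, no fixed kernel tolerates all gaps up to $14T/n^2$, or all Poisson rates from $(1-\epsilon)n^2/T$ on (Theorem 2). To our knowledge, no lower bound of this kind was available.
3. For the integrator chain, the criterion of [5] overestimates the required number of samples by a factor of order at least $n^2$, whichever kernel is used (Proposition 1).

Section 2 contains the design and Section 3 the lower bound. Section 4 compares both with the existing criterion, and Section 5 concludes.

**Notation:** $e_j$ is the $j$-th unit vector, $\mathbb C_+$ the open right half-plane and $\mathbb E$ the expectation. For a function or measure $k$ on $[0,T]$, we write $(k*v)(t)=\int v(t-\theta)\,k(d\theta)$, and $K$ for its Laplace transform. $H^2$ is the space of Laplace transforms of functions in $\mathcal L_2(0,\infty)$, with the inherited norm.

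## 2 Observer Design with Quadratically Many Samples

### 2.1 Problem Setup

Consider the single-output plant of order $n\ge2$
$$\dot x=A(t)x+\phi(y,u,t),\qquad y=Cx,\qquad t\ge -T. \tag{1}$$

**Assumption 1.** The function $\phi$ is Lipschitz in $y$, uniformly in $(u,t)$. There is a $\mathcal C^1$ matrix function $P$, bounded together with $P^{-1}$, such that $CP=e_1^\top$ and $P^{-1}(AP-\dot P)=S-a(t)e_1^\top$. Here $S$ is the upper shift matrix and $a=[a_{n-1},\dots,a_0]^\top$ is bounded.

This is the observability companion form used in [5]. The *integrator chain* is the case $A=S$, $P=I$, $\phi=0$.

A unitary modulating function (UMF) is a function $\varphi\in\mathcal C^n([0,T],\mathbb R^n)$ with
$$\varphi^{(i)}(0)=0,\qquad \varphi^{(i)}(T)=(-1)^ie_{n-i},\qquad 0\le i<n. \tag{2}$$
With $a_n=1$, put
$$L^*\varphi=\sum_{i=0}^n(-1)^ia_i(\tau)\varphi^{(i)},\qquad \mathcal B^*\varphi=\sum_{i=0}^{n-1}(-1)^i\varphi^{(i)}e_{n-i}^\top P(\tau)^{-1}.$$
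The bracket $\langle\cdot,\cdot\rangle$ denotes the integral of the product over $\tau\in[t-T,t]$, with $\varphi$ evaluated at $\tau-t+T$.

For a sampling sequence $0=t_0<t_1<\dots\to\infty$, the observer of [5] is
$$\begin{aligned}
\dot{\hat y}&=CA\hat x+C\phi(\hat y,u,t),\qquad \hat y(t_i)=y(t_i)\quad(i\ge1),\\
\hat x&=P\big(-\langle L^*\varphi,\hat y\rangle+\langle\mathcal B^*\varphi,\phi(\hat y,u,\cdot)\rangle\big).
\end{aligned} \tag{3}$$
The initial history of $\hat y$ on $[-T,0]$ is bounded and measurable, but otherwise arbitrary.

By partial integration, the second line of (3) returns $x$ when it is fed with $y$. Hence $e_y=y-\hat y$, $e_x=x-\hat x$ and $e_\phi=\phi(y,u,t)-\phi(\hat y,u,t)$ satisfy
$$\dot e_y=CAe_x+Ce_\phi,\quad e_y(t_i)=0,\quad e_x=P\big(-\langle L^*\varphi,e_y\rangle+\langle\mathcal B^*\varphi,e_\phi\rangle\big). \tag{4}$$

**Definition 1 (Tolerated sampling).** A UMF *tolerates the bound* $\overline T$ if $e_x\to0$ exponentially for every initial history and every sampling sequence with gaps at most $\overline T$. It *tolerates the rate* $\rho_0$ if $\mathbb E\|e_x\|^2\to0$ exponentially for every initial history whenever $t_1,t_2,\dots$ form a Poisson process of any rate $\rho\ge\rho_0$.

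### 2.2 Optimal Differentiation Kernels

Let $\mathcal K_n(T)$ be the nonempty affine set of real continuous functions $k$ on $[0,T]$ with
$$\int_0^Tk(\theta)p(\theta)\,d\theta=-p'(0)\quad\text{for all polynomials } p \text{ of degree}<n. \tag{5}$$
Define
$$b_n=T\inf_{k\in\mathcal K_n(T)}\sup_{\omega\in\mathbb R}|K(\mathrm i\omega)|,\qquad c_n=T\inf_{k\in\mathcal K_n(T)}\sup_{\omega\in\mathbb R}\operatorname{Re}K(\mathrm i\omega). \tag{6}$$
By time scaling, neither number depends on $T$.

**Lemma 1 (Kernel gains).** *For all $n\ge2$, $b_n\le2(n-1)^2$. Moreover,*
$$\limsup_{n\to\infty} b_n/n^2\le2/\pi,\qquad \limsup_{n\to\infty} c_n/n^2\le1/2 .$$

*Proof.* Take $T=n^2$ and let $b$ stand for $b_n/n^2$ or $c_n/n^2$. We may assume $b>0$.

*Step 1: duality.* Work in the space of continuous complex functions on $\mathbb R$ that vanish at infinity. The affine set of all $K(\mathrm i\,\cdot)$ misses the open convex set $\{\sup|v|<b\}$, respectively $\{\sup\operatorname{Re}v<b\}$. The Hahn–Banach theorem gives a measure $\nu_n$ of total variation one with $\operatorname{Re}\int K(\mathrm i\omega)\,d\nu_n\ge b$ for all $k\in\mathcal K_n(T)$. In the second case $\nu_n\ge0$.

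Average $\nu_n$ with its conjugate reflection. Then $\|\nu_n\|\le1$, the function $\int \mathrm e^{-\mathrm i\omega\theta}d\nu_n$ is real, and its integral against every $k\in\mathcal K_n(T)$ is at least $b$. A linear functional that is bounded below on an affine set is constant there. So this function is orthogonal to every continuous function that annihilates the polynomials of degree $<n$. It therefore equals such a polynomial $p_n$ on $[0,T]$, and (5) gives
$$|p_n|\le1\ \text{ on }[0,n^2],\qquad -p_n'(0)\ge b. \tag{7}$$
The Markov brothers' inequality [11] yields
$$|p_n^{(j)}(0)|\le\frac{\big(2(n-1)^2/n^2\big)^j}{(2j-1)!!}\le\frac{2j+1}{j!}. \tag{8}$$
The case $j=1$ proves the first claim.

*Step 2: limit.* Pass to a subsequence along which $b$ tends to its upper limit $b_\infty$, $\nu_n\to\nu$ weak-\*, and $p_n\to p$ locally uniformly. By (8), $E(z)=\sum_jp^{(j)}(0)z^j$ is entire of exponential type at most one. Taking Laplace transforms at $1/z$ and passing to the limit gives
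$$E(z)=\int\frac{d\nu(\omega)}{1+\mathrm i\omega z},\qquad z>0 .$$
Put $\eta(r)=\int_{\omega\ne0}\mathrm e^{\mathrm ir/\omega}d\nu(\omega)$. This bounded continuous function has the Laplace transform
$$\int\frac{\mathrm i\omega\,d\nu(\omega)}{1+\mathrm i\omega z}=\frac{E(0)-E(z)}z .$$
By the Paley–Wiener theorem, $\eta$ vanishes on $[1,\infty)$. Letting $z\to0$, we obtain
$$b_\infty\le-p'(0)=\int_0^1\eta(r)\,dr. \tag{9}$$

*Step 3: the bound on $c_n$.* Here $\eta$ is even, positive definite and supported in $[-1,1]$. The Boas–Kac inequality [12] states that such a function satisfies $\int_{-1}^1\eta\le\eta(0)$. Since $\eta(0)\le1$, we get $b_\infty\le1/2$.

*Step 4: the bound on $b_n$.* We use an all-pass interpolant of the type known from [13]. For $0<\mu<\pi/2$, let
$$H(z)=\frac{\mu-z\mathrm e^{-z}}{\mu(z+\mu \mathrm e^{-z})}.$$
A zero of the denominator with $\operatorname{Re}z\ge0$ would satisfy $|z|<\pi/2$, but there the denominator has positive real part. So $H$ is bounded on $\mathbb C_+$. Its modulus is $1/\mu$ on the imaginary axis, hence $|H|\le1/\mu$.

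For $\operatorname{Re}z\ge1$ we have $H(z)=1/z+O(\mathrm e^{-\operatorname{Re}z})$. Thus the function $h_m\in\mathcal L_2$ with transform $H(z)m/(z+m)$ equals $1-\mathrm e^{-mr}$ on $[0,1]$. Fubini's theorem and $\|\nu\|\le1$ give
$$\Big|\int_0^\infty\eta(r)h_m(r)\mathrm e^{-r/m}dr\Big|\le\frac1\mu .$$
Let $m\to\infty$ and $\mu\to\pi/2$. Then (9) yields $b_\infty\le2/\pi$. ∎

### 2.3 Convergence of the Closed Loop

A UMF $\psi$ on $[0,1]$ generates a UMF on $[0,T]$ by
$$\varphi_j(\sigma)=T^{n-j}\psi_j(\sigma/T),\qquad j=1,\dots,n. \tag{10}$$

**Theorem 1 (Sufficient number of samples).** *Let $n\ge2$.*

*(i) For every $N>2b_n/\pi$ there is a UMF $\psi$ with the following property. For each plant of order $n$ satisfying Assumption 1 there is $T_0>0$ such that (10) tolerates the bound $\overline T=T/N$ for all $T\le T_0$.*

*(ii) For every $R>2c_n$, the same statement holds with the rate $R/T$ in place of the bound $T/N$.*

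*For the integrator chain, every $T>0$ is allowed.*

*Proof.* Choose $\kappa\in\mathcal K_n(1)$ whose peak gain $b$ satisfies $2b/\pi<N$, or, for (ii), whose peak real part $c$ satisfies $2c<R$. Set
$$\psi_2(\sigma)=(-1)^{n+1}\int_0^\sigma\frac{(\sigma-r)^{n-1}}{(n-1)!}\,\kappa(1-r)\,dr .$$
By (5), $\psi_2$ has the boundary values required in (2). Choose the other components by Hermite interpolation.

Assumption 1 gives $CAP=e_2^\top-a_{n-1}e_1^\top$, so only $\varphi_1$ and $\varphi_2$ enter $\dot e_y$. For $T\le1$, all their derivatives up to order $n$ are $O(1/T)$, except $\varphi_2^{(n)}$. With $k(\theta)=T^{-2}\kappa(\theta/T)$, equation (4) becomes
$$\dot e_y=k*e_y+\Delta,\qquad|\Delta(t)|\le M\Big(|e_y(t)|+\frac1T\int_{t-T}^t|e_y|\,d\tau\Big). \tag{11}$$
The constant $M$ does not depend on $T$. For the integrator chain, $\Delta=0$ for all $T$.

Write $\|v\|_t^2=\int_0^t\mathrm e^{2\gamma\tau}v^2d\tau$. Below, $o(1)$ refers to $\gamma\downarrow0$, and $M_0$ denotes constants that depend on the initial history but not on $t$.

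(i) Parseval's identity and (11) give
$$\|\dot e_y\|_t\le\big(b/T+2M+o(1)\big)\|e_y\|_t+M_0 .$$
Wirtinger's inequality states that $\|v\|_{\mathcal L_2[0,h]}\le\frac{2h}\pi\|\dot v\|_{\mathcal L_2[0,h]}$ if $v(0)=0$. Applied on each sampling interval, as in [14], it gives
$$\|e_y\|_t\le\tfrac2\pi\overline T\mathrm e^{\gamma\overline T}\|\dot e_y\|_t+M_0 .$$
If $2(b+2MT)<\pi N$, then $\|e_y\|_t$ is bounded in $t$ for some $\gamma>0$. By (4), $e_x=O(\mathrm e^{-\gamma t})$.

(ii) By Gronwall's inequality, $e_y$ has a deterministic bound on each compact interval. The resets occur at rate $\rho$, so
$$\tfrac d{dt}\mathbb Ee_y^2=2\,\mathbb E\big[e_y(k*e_y+\Delta)\big]-\rho\,\mathbb Ee_y^2 .$$
Multiply by $\mathrm e^{2\gamma t}$, integrate and use Parseval's identity:
$$\big(\rho-2c/T-4M-o(1)\big)\,\mathbb E\|e_y\|_t^2\le M_0\big(1+(\mathbb E\|e_y\|_t^2)^{1/2}\big).$$
If $2c+4MT<R\le\rho T$, then $\mathbb E\|e_y\|_t^2$ is bounded for some $\gamma>0$. By (4), $\mathbb E\|e_x\|^2=O(\mathrm e^{-2\gamma t})$. ∎

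## 3 Lower Bound for Arbitrary Kernels

Now let $(C,A)$ be constant and observable, and let $\phi=0$. Then (4) reduces to
$$\dot e_y=k*e_y\ \text{ between samples},\qquad e_y(t_i)=0\quad(i\ge1), \tag{12}$$
with $k(\theta)=-CAP\,(L^*\varphi)(T-\theta)$. The proof uses only the finite memory and the exactness of this kernel.

**Definition 2 (Loop kernel).** A *loop kernel* of horizon $T$ is a finite real measure $k$ on $[0,T]$ such that $\dot y=k*y$ for every output $y=C\mathrm e^{At}x_0$. Its *characteristic function* is $f(s)=s-K(s)$.

This covers every UMF and the point-delay observer of [4]. It also covers their combination with the generalized predictor of [3] with constant gain, which adds an atom at zero. Inserting the outputs $t^j\mathrm e^{st}$ shows that $f$ vanishes at each eigenvalue of $A$, with at least its multiplicity.

For a finite or locally finite set $\mathcal S=\{t_1,t_2,\dots\}\subset(0,\infty)$, let $g_{\mathcal S}$ be the right-continuous solution of (12) with $g_{\mathcal S}(t)=0$ for $t<0$ and $g_{\mathcal S}(0)=1$. It is the response to one measurement error of unit size at $t_0$. Put $g=g_\emptyset$. A function $v$ *diverges exponentially* if $\limsup_{t\to\infty}t^{-1}\ln|v(t)|>0$.

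**Theorem 2 (Quadratic barrier).** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. Let $A$ have at least $n\ge n_0$ eigenvalues, counted with multiplicity, in the disc $|s|\le\delta n/T$. Then for every loop kernel of horizon $T$:*

*(i) There is a sampling sequence whose gaps take finitely many values, all at most $14T/n^2$, for which $g_{\mathcal S}$ diverges exponentially.*

*(ii) There is a Poisson rate $\rho\ge(1-\epsilon)n^2/T$ at which $\mathbb Eg_{\mathcal S}^2$ diverges exponentially.*

No bound on the size of $k$ is assumed, and stability alone gives no obvious bound on transients. The first lemma extracts such a bound from the possibility of omitting samples. Its idea resembles the superstability of the equation $g(t+r)=g(t)g(r)$ [15].

### 3.1 Uniform Transient Bound

**Lemma 2 (Omitted samples).** *Suppose that no sampling sequence with finitely many gap values, all at most $2h$, makes the response diverge exponentially. Then every sequence $\mathcal S$ with gaps at most $h$ satisfies $|g_{\mathcal S}(t)|\le2$ for all $t\ge t_1$.*

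*Proof.* Suppose $|g_{\mathcal S}(t_*)|=\gamma>2$ for some $t_*\ge t_1$. Then $t_*\notin\mathcal S$, and $\mathcal S_1=\mathcal S\cap(0,t_*)$ is nonempty. We construct nested sets $\mathcal S_j\subset(0,jt_*)$ with $|g_{\mathcal S_j}(jt_*)|\ge(\gamma/2)^j$.

Given $\mathcal S_j$, put $\mathcal U=\mathcal S_j\cup(jt_*+\mathcal S_1)$ and $\mathcal U'=\mathcal U\cup\{jt_*\}$. The two responses agree before $jt_*$, differ by $g_{\mathcal S_j}(jt_*)$ at that time, and have the same later resets. Linearity and time invariance give
$$g_{\mathcal U}(t)-g_{\mathcal U'}(t)=g_{\mathcal S_j}(jt_*)\,g_{\mathcal S_1}(t-jt_*).$$
At $t=(j+1)t_*$, one of the two responses therefore has modulus at least $(\gamma/2)^{j+1}$. Let $\mathcal S_{j+1}$ be the corresponding set.

Each gap of $\bigcup_j\mathcal S_j$ is a gap of $\{0\}\cup\mathcal S_1\cup\{t_*\}$, or the sum of its first and last gaps. The left limit of the response at $jt_*$ has modulus at least $(\gamma/2)^j$. This contradicts the hypothesis. ∎

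### 3.2 Effect of the Finite Horizon

The next lemma shows that $n$ slow modes and a horizon $n^2$ force decay like $\mathrm e^{-1/s}$ near $s=0$.

**Lemma 3 (Flatness).** *Let $n\to\infty$ along a sequence, and let $f_n(s)=s-K_n(s)$ belong to finite real measures on $[0,n^2]$. Assume that $f_n$ has at least $n$ zeros in a disc $|s|\le o(1/n)$, and that for some $\rho_n>0$*
$$f_n(s)\notin(-\infty,-\rho_n]\quad\text{whenever }\operatorname{Re}s>n^{-2}. \tag{13}$$
*Let $V_n$ be analytic on $\mathbb C_+$, put $Q_n=f_nV_n$, and assume that for a constant $c$*
$$|Q_n(s)|+n^{-2}\rho_n|V_n(s)|\le c\,(1+1/\operatorname{Re}s),\qquad s\in\mathbb C_+. \tag{14}$$
*Then every locally uniform limit $Q$ of the $Q_n$ satisfies*
$$|Q(1/z)|\le2c\,|z|^2\mathrm e^{1-\operatorname{Re}z},\qquad\operatorname{Re}z\ge1. \tag{15}$$

*Proof.* Write $T=n^2$, $f=f_n$, $\rho=\rho_n$ and $d=f+\rho$.

*Step 1: polynomial growth.* By (13), $\sqrt d$ has positive real part on $\operatorname{Re}s>1/T$, and $D=d(2/T)>0$. The map $w=1-2/(Ts)$ sends this half-plane onto the unit disc. For $\operatorname{Re}s\ge2/T$, the Schwarz lemma gives
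$$|d(s)|\le D\Big(\frac{1+|w|}{1-|w|}\Big)^2\le D\Big(\frac4{1-|w|^2}\Big)^2\le D|Ts|^4 .$$
On $\operatorname{Re}s\le2/T$, the function $d(s)\mathrm e^{Ts-2}(4-Ts)^{-4}$ is bounded, because the measure is supported in $[0,T]$. Its modulus is at most $D$ on the boundary line, hence in the whole half-plane. With $M=\mathrm e^2D+\rho$,
$$|f(s)|\le M(4+T|s|)^4\,\mathrm e^{T\max(0,-\operatorname{Re}s)},\qquad s\in\mathbb C. \tag{16}$$

*Step 2: use of the zeros.* For $q\in\mathbb C_+$, put $s=(q-1/q)/n$. Then
$$T\max(0,-\operatorname{Re}s)\le n\operatorname{Re}(1/q),\qquad4+T|s|\le2n|1+q|^2/|q| .$$
By (16), $f(s)\mathrm e^{-n/q}q^4(1+q)^{-8}$ is bounded by $16n^4M$ on $\mathbb C_+$. It has zeros $q_1,\dots,q_n$ that tend to $1$ uniformly. Dividing by their Blaschke product gives
$$|f(s)|\le16n^4M\,\frac{|1+q|^8}{|q|^4}\,\mathrm e^{n\operatorname{Re}(1/q)}\prod_{j=1}^n\Big|\frac{q-q_j}{q+\bar q_j}\Big| . \tag{17}$$
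At $s=2/T$ we have $q\to1$, so all factors of the product tend to zero uniformly. Hence $D-\rho=f(2/T)=o(M)$, and $M\le9\rho$ for large $n$.

Next let $s=1/z$ with $|z|=\sqrt n$ and $\operatorname{Re}z\ge1$. The corresponding $q\in\mathbb C_+$ has $|q|>1$, since $\operatorname{Re}s>0$. Thus $|q|=\sqrt n+O(1)$ and $n/q=z(1-q^{-2})=z+o(1)$. Moreover,
$$\Big|\frac{q-q_j}{q+\bar q_j}\Big|^2=1-\frac{4\operatorname{Re}q\operatorname{Re}q_j}{|q+\bar q_j|^2}\le \mathrm e^{-(4-o(1))\operatorname{Re}(1/q)} .$$
Uniformly on this arc, (17) therefore gives
$$|f(1/z)|\le O(n^6)\,\rho\,\mathrm e^{-(1-o(1))\operatorname{Re}z}. \tag{18}$$

*Step 3: maximum principle.* Fix $\alpha\in(0,1)$. On the region $\operatorname{Re}z\ge1$, $|z|\le\sqrt n$, consider
$$Q_n(1/z)\,z^{-2}\,\mathrm e^{\alpha(z-1)}\,(1+n^{-1/4}z)^{-36}.$$
In this region $1+1/\operatorname{Re}(1/z)\le2|z|^2$. By (14), the function is bounded by $2c$ on the straight part of the boundary. By (14) and (18), it is $O(n^6n^2n^{-9})$ on the arc. For large $n$ it is thus bounded by $2c$ throughout. Let $n\to\infty$ and then $\alpha\to1$. ∎

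### 3.3 Proof of Theorem 2

If either assertion fails for all $\delta$ and $n_0$, there are counterexamples with $n\to\infty$ and $\delta\to0$. Rescale time so that $T=n^2$. The characteristic functions then have the zeros required in Lemma 3.

*Proof of (i).* Lemma 2 applies with $h=7$. Let $\beta\ge0$ be the least number such that
$$|g(t)|\le(n+\beta)\mathrm e^{\beta t}\quad\text{on }[0,7],$$
and put $\rho_n=2(n+\beta)$.

Let $\sigma=\operatorname{Re}s>0$. If $\mathcal S$ has gaps at most $7$ and $\sum_i\mathrm e^{-\sigma t_i}<\infty$, then $g_{\mathcal S}$ is bounded, and by (12) its Laplace transform satisfies
$$f_n(s)\,G_{\mathcal S}(s)=1-\sum_{i\ge1}g_{\mathcal S}(t_i^-)\,\mathrm e^{-st_i}. \tag{19}$$

*Step 1: verification of (13).* Let $\rho\ge\rho_n$. Use the random gaps $\min(X_i,7)$, with independent exponential variables $X_i$ of rate $\rho$. Conditioning on the earlier gaps gives
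$$\mathbb E\big[g_{\mathcal S}(t_i^-)\mathrm e^{-st_i}\mathbf 1_{X_i<7}\big]=\rho\,\mathbb E\int_{t_{i-1}}^{t_i}g_{\mathcal S}(t)\mathrm e^{-st}dt .$$
We also have
$$1-\mathbb E\mathrm e^{-\sigma t_1}=\sigma\int_0^7\mathrm e^{-(\rho+\sigma)t}dt\ge\frac\sigma{2(\rho+\sigma)},$$
so $\sum_i\mathbb E\mathrm e^{-\sigma t_i}\le2(1+\rho/\sigma)$. Averaging (19) yields
$$(f_n+\rho)\,\mathbb EG_{\mathcal S}=1-Z,\qquad Z=\mathbb E\sum_ig_{\mathcal S}(t_i^-)\mathrm e^{-st_i}\mathbf 1_{X_i\ge7}.$$
For $\sigma>n^{-2}$, Lemma 2 gives
$$|Z|\le \mathrm e^{-7\rho}\big(|g(7)|+4(1+\rho n^2)\big)\le\rho\,\mathrm e^{-7\rho/2}+4(1+\rho^3)\mathrm e^{-7\rho}<1 .$$
Thus $f_n(s)\ne-\rho$, which is (13).

*Step 2: verification of (14).* Now take a deterministic sequence. If $\beta=0$, let $t_1=7$. If $\beta>0$, choose $t_1\in(0,7]$ with $|g(t_1)|=(n+\beta)\mathrm e^{\beta t_1}$, which exists by minimality of $\beta$. Let all later gaps equal $7$, and put
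$$\Gamma=\max(1,|g(t_1)|),\qquad V_n=G_{\mathcal S}/\Gamma .$$
By (19) and Lemma 2,
$$|Q_n|\le2+\frac2{7\sigma},\qquad|V_n|\le\frac1\Gamma\Big(\int_0^{t_1}|g|\,dt+\frac2\sigma\Big).$$
If $\beta=0$, then $\rho_n|V_n|\le14n^2+4n/\sigma$. If $\beta>0$, then $\Gamma\ge\rho_n/2$ and $\int_0^{t_1}|g|\le\Gamma\min(7,1/\beta)$, so $\rho_n|V_n|\le14n+2+4/\sigma$. This proves (14).

*Step 3: the limit.* Pass to a subsequence along which $t_1$, $1/\Gamma$ and all coefficients $g_{\mathcal S}(t_i^-)/\Gamma$ converge. Then $Q_n\to Q$ locally uniformly, and (15) holds.

If $\Gamma\to\infty$, then $Q(s)=\pm\mathrm e^{-s\lim t_1}$, which contradicts (15). So $\Gamma$ is bounded, and $\beta=0$, $t_1=7$ for large $n$. Consequently $Q(s)$ is a nonzero multiple of $\Psi(\mathrm e^{-7s})$, where
$$\Psi(w)=1+\sum_{j\ge1}\alpha_jw^j,\qquad|\alpha_j|\le2\ \text{ for }j\ge2 .$$

*Step 4: contradiction.* Borwein, Erdélyi and Kós [16] showed that a power series with bounded coefficients and unit constant term cannot be arbitrarily flat at $w=1$. We need a version with explicit constants and unrestricted $\alpha_1$.

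Put $\mathrm e^{-7s}=1-1/r$ with $\operatorname{Re}r\ge1$. For large $|r|$, the principal branch satisfies $1/s=7r-7/2+O(1/|r|)$. By (15), $\Psi(1-1/r)\mathrm e^{7r}=O(|r|^2)$ in this half-plane. Cauchy's theorem gives
$$\frac1{2\pi\mathrm i}\int_{\operatorname{Re}r=1}\Psi(1-1/r)\,\frac{\mathrm e^{7r}}{r^7}\,dr=0. \tag{20}$$
The constant term of $\Psi$ contributes $7^6/6!>163$. The linear term contributes $\alpha_1(7^6/6!-7^7/7!)=0$. On the line $r=1+\mathrm i\tan\vartheta$ we have $|1-1/r|=|\sin\vartheta|$. So the remaining terms contribute, in modulus, at most
$$\frac{2\mathrm e^7}\pi\int_0^{\pi/2}\frac{\sin^2\vartheta\cos^5\vartheta}{1-\sin\vartheta}\,d\vartheta=\frac{13\,\mathrm e^7}{30\pi}<152 .$$
This contradicts (20). ∎

*Proof of (ii).* Put $\rho_0=1-\epsilon$. For the counterexamples, $v=\mathbb Eg_{\mathcal S}^2$ does not diverge exponentially at any rate $\rho\ge\rho_0$. We treat the resets as multiplicative noise, as in [9].

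Let $\chi$ solve $\dot\chi=k*\chi-\rho\chi$ with zero history and $\chi(0)=1$, and let $\Pi_r$ count the samples in $(0,r]$. Variation of constants gives
$$g_{\mathcal S}(t)=\chi(t)-\int_{(0,t]}\chi(t-r)\,g_{\mathcal S}(r^-)\,d(\Pi_r-\rho r).$$
The integrand is predictable and bounded on compact intervals. The martingale isometry yields
$$v(t)=\chi(t)^2+\rho\int_0^t\chi(t-r)^2v(r)\,dr .$$
The Laplace transform of $v$ is finite at every $\sigma>0$. Transforming this equation therefore shows $\rho\int_0^\infty\chi^2\mathrm e^{-\sigma t}dt<1$, and so $\|\chi\|_{\mathcal L_2}^2\le1/\rho$.

The transform of $\chi$ is $1/(f_n+\rho)$, which is thus analytic on $\mathbb C_+$. Since $\rho\ge\rho_0$ was arbitrary, (13) holds with $\rho_n=\rho_0$.

Take $V_n=1/(f_n+\rho_0)$, so that $Q_n=1-\rho_0V_n$. The Cauchy–Schwarz inequality gives $|V_n(s)|\le(2\rho_0\operatorname{Re}s)^{-1/2}$, and (14) follows. By weak compactness in $H^2$, a subsequence converges locally uniformly to $Q=1-W$ with $\|W\|_{H^2}^2\le\rho_0$.

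The map $W(z)\mapsto W(1/z)/z$ is an isometry of $H^2$, since it only changes signs in the orthonormal basis $\sqrt2(1-z)^j/(1+z)^{j+1}$. So $W(1/z)/z$ is the transform of a function $\xi$ with $\|\xi\|_{\mathcal L_2}^2\le\rho_0$.

The transform of $1-\xi$ is $Q(1/z)/z$. By (15), it is $O(|z|\mathrm e^{-\operatorname{Re}z})$ on $\operatorname{Re}z\ge1$. Hence $\xi=1$ almost everywhere on $[0,1]$. This gives $\rho_0\ge1$, a contradiction. ∎

**Remark 1 (Scope).** The divergent sequence in (i) has a positive minimal gap, as [5] requires, but this gap may depend on the kernel. Theorem 2 does not cover a prescribed minimal gap, a single known period, or kernels that depend on time or on the sampling instants. The constants $\delta$ and $n_0$ come from a compactness argument and are not estimated.

## 4 Consequences for Implementation

### 4.1 Optimal Sample Count for the Integrator Chain

For the chain of $n$ integrators, let $N_n$ be the infimum of $T/\overline T$ over all UMFs and tolerated bounds. Let $R_n$ be the infimum of $\rho_0T$ over all UMFs and tolerated rates.

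**Corollary 1 (Samples per horizon).** *For all $n\ge2$, $N_n\le\frac4\pi(n-1)^2$. Furthermore,*
$$\frac1{14}\le\liminf_{n\to\infty}\frac{N_n}{n^2}\le\limsup_{n\to\infty}\frac{N_n}{n^2}\le\frac4{\pi^2},\qquad\lim_{n\to\infty}\frac{R_n}{n^2}=1 .$$

*Proof.* The upper bounds follow from Lemma 1 and Theorem 1. By (4),
$$|e_y(t)|\le|e_y(0)|+\|CA\|\int_0^t\|e_x\|\,d\tau .$$
Exponential convergence of $e_x$ thus excludes divergence of $e_y$, both pathwise and in mean square. All eigenvalues of the chain are zero, so Theorem 2 gives the lower bounds. ∎

The output of the chain is a polynomial of degree less than $n$, so any $n$ time-stamped samples determine the state. The additional factor of order $n$ is caused by feeding a fixed finite-memory kernel with a predicted output.

### 4.2 Conservativeness of the Existing Criterion

For the integrator chain, the gain in [5, Theorem 2] is $\lambda(\varphi)=T\,\|CA\|\,\|L^*\varphi\|_{\mathcal L_\infty[0,T]}$.

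**Proposition 1 (Quartic requirement).** *For the chain of $n$ integrators and every UMF, the condition $\overline T\lambda(\varphi)<1$ implies $T/\overline T>n^2(n^2-4)/16$.*

*Proof.* The loop kernel is $k(\theta)=T^{-2}\kappa(\theta/T)$ with $\kappa\in\mathcal K_n(1)$. Thus $T\lambda(\varphi)\ge T^2\sup|k|=\sup|\kappa|$.

Let $m=\lceil n/2\rceil$ and $\ell(\theta)=\sum_{j<m}(2j+1)\Lambda_j(1-2\theta)$, where $\Lambda_j$ are the Legendre polynomials. Then
$$\ell(0)=\int_0^1\ell^2\,d\theta=m^2,\qquad\ell'(0)=-\sum_{j<m}(2j+1)j(j+1)=-\frac{m^2(m^2-1)}2 .$$
Inserting $p=\ell^2$ into (5) gives $\sup|\kappa|\ge m^2(m^2-1)\ge n^2(n^2-4)/16$. ∎

Table 1 evaluates the two non-asymptotic bounds.

**Table 1.** Samples per horizon for the integrator chain.

| Order $n$ | Criterion of [5] needs more than | Sufficient by Theorem 1 |
|---|---|---|
| 10 | 600 | 104 |
| 20 | 9 900 | 460 |
| 50 | 390 000 | 3 058 |

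**Remark 2 (Kernel design).** Both problems in (6) are convex and depend only on $n$. An explicit starting point is the endpoint derivative of the interpolant at the $n$ Chebyshev extremal points of the window. Its weights alternate in sign, so testing on the Chebyshev polynomial shows that their moduli sum to $2(n-1)^2/T$. Replacing the point evaluations by narrow bumps, and restoring (5) by a small polynomial correction, gives continuous kernels that achieve the last column of Table 1.

## 5 Conclusion

For long integrator chains under irregular sampling, an MF observer with output predictor needs on the order of $n^2$ samples per horizon. The lower bound holds for all fixed exact finite-memory kernels and all observable LTI plants with many slow modes. The matching design extends, on short horizons, to LTV plants satisfying Assumption 1. For the chain, the asymptotic constant is exactly one under Poisson sampling. Under worst-case sampling it is determined only within a factor of six. Closing this gap, and finding how a prescribed minimal sampling gap changes the barrier, remain open.
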